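# Two-Sided Spectral Bounds for Noisy Max Consensus, Sharp for Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the nodes of a network repeatedly take maxima of noisy messages, their states grow at a constant rate $\lambda$. Muniraju, Tepedelenlioglu and Spanias bounded $\lambda$ above by a function $U(\rho)$ of the spectral radius $\rho$. We study how closely $\rho$ determines $\lambda$ on a fixed, connected, undirected graph with i.i.d. zero-mean noise. For continuous noise with an exponential moment, we give an upper bound that is strictly below $U(\rho)$ on every graph. For log-concave noise, we prove a lower bound which shows that $\lambda/U(\rho)\to1$ as $\rho\to\infty$, uniformly over graphs. For standard Gaussian noise and large $\rho$, we obtain
$$
\frac{c\,\rho^{-(4-2\sqrt2)}}{(\log\rho)^{1/\sqrt2}}\le\sqrt{2\log\rho}\,\Big(\sqrt{2\log\rho}-\lambda\Big)\le\frac14\log\log\rho+C .
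$$
Regular graphs of large girth attain the left side up to a constant factor, and stars attain the right side up to an additive constant.

**Index Terms:** Max consensus, spectral radius, max-plus Lyapunov exponent, last passage percolation, spread measures.

## I. Introduction

In max consensus, the nodes of a sensor network find their largest measurement by repeatedly keeping the largest value they hear. On noisy links, this rule retains positive errors and discards negative ones, so the states drift upward. The rate of the drift is the quantity that a robust algorithm must remove.

Without additive noise, convergence is analyzed in [1], [2], and the convergence time under link failures is studied in [3]. With additive noise, a soft-max scheme is proposed in [4] and an optimization-based scheme in [5]. Both replace the max update by a different iteration.

The drift of the max update itself is analyzed by Muniraju, Tepedelenlioglu and Spanias [6], which is the closest work to ours. Their main theorem is an upper bound $\lambda\le U(\rho)$. They also give a lower bound in terms of the degrees. The two can be far apart. For Gaussian noise on a large clique with a long enough path attached, the lower bound stays bounded while $U(\rho)$ diverges. Thus [6] leaves open whether the spectral radius governs the drift on general graphs.

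The rate $\lambda$ is also a max-plus Lyapunov exponent and a last passage time constant. Upper bounds on such exponents through branching processes appear in [7], and moment bounds over several time steps are used for directed polymers in [8]. Finer asymptotics are known on the complete graph for particular noise laws [9], [10], and polymers on general infinite graphs are studied in [11]. We know of no earlier lower bound that matches $U(\rho)$ on all graphs.

Our lower bounds use the spread method of Alweiss, Lovett, Wu and Zhang [12]. Frankston, Kahn, Narayanan and Park [13, Theorem 1.7] applied it to random optimization, and we borrow their use of successive rounds. We follow the planting proof of Mossel, Niles-Weed, Sun and Zadik [14]. Non-uniform versions of spread are studied in [15].

### A. Statement of Contributions

All results concern fixed, connected, undirected graphs and i.i.d. zero-mean noise. None of the bounds depends on the number of nodes.

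1. For noise with an exponential moment, Theorem 1 subtracts an explicit term inside the bound of [6]. The improvement is strict whenever the noise is continuous.
2. For any integrable noise and large $\rho$, Theorem 2 gives a lower bound in terms of $\rho$ alone.
3. For log-concave noise and $\rho\ge8$, Theorem 3 shows that, up to an error term, $\lambda$ is at least the midpoint of $U(\rho)$ and the upper $1/\rho$ quantile of the noise. Stars attain this midpoint up to an error of the same order. This class contains the Gaussian, Laplace and uniform laws considered in [6].
4. For Gaussian noise and large $\rho$, Theorem 4 gives the two-sided estimate in the abstract and shows that both sides are sharp.

The gain in Theorem 1 is numerically small. Theorem 4 shows that, for Gaussian noise and large integer $\rho$, no bound in terms of $\rho$ alone can gain more than a constant multiple of it. We have not optimized constants, and on small networks the lower bound of [6] can be better than ours.

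### B. Paper Organization

Section II gives the model and Section III the background. Section IV treats general noise, Section V log-concave noise, and Section VI Gaussian noise. Section VII concludes.

Matrices and vectors are in boldface, $\mathbf e_i$ is the $i$th coordinate vector, and $\|\cdot\|$ is the Euclidean or spectral norm. Inequalities between matrices are entrywise, and logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

## II. System Model

Let $G$ be a connected simple graph on $N\ge2$ nodes, with adjacency matrix $\mathbf A$, degrees $d_i$, neighborhoods $\mathcal N_i$ and spectral radius $\rho\ge1$. The states evolve by
$$
x_i(t+1)=\max\Big(x_i(t),\ \max_{j\in\mathcal N_i}\big(x_j(t)+v_{ij}(t)\big)\Big). \tag{1}
$$
The $v_{ij}(t)$ are independent copies of an integrable zero-mean variable $v$. We write $F$ for its distribution function and $M=M(\gamma)=\mathbb E e^{\gamma v}$. The proofs also apply when $v_{ij}(t)=v_{ji}(t)$, with independence across edges and times.

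### A. Problem Statement

Given $F$ and $\rho$, we ask how large and how small the growth rate of (1) can be over all graphs with spectral radius $\rho$.

## III. Mathematical Background

### A. Walks and linear growth

At each time step, a *walk* either crosses an edge or stays in place. A *link* is an edge together with a time. The *weight* of a walk is the sum of the noise on the links it crosses.

Let $\mathbf W(t)$ have diagonal entries $0$, entries $v_{ij}(t)$ on edges, and $-\infty$ elsewhere. Let $\mathbf W_t=\mathbf W(t-1)\otimes\cdots\otimes\mathbf W(0)$ be the max-plus product. Then $[\mathbf W_t]_{i,j}$ is the largest weight of a $t$-step walk from $j$ to $i$. By the subadditive ergodic theorem (see [6], [16]), there is a constant $\lambda$ such that, for all $i,j$,
$$
\lambda=\lim_{t\to\infty}\frac{x_i(t)}t=\lim_{t\to\infty}\frac{[\mathbf W_t]_{i,j}}t \tag{2}
$$
almost surely and in $L^1$.

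### B. The known upper bound

After the optimization carried out in [6, Section V-C], Theorem 1 of [6] reads
$$
\lambda\le U(\rho):=\inf_{\gamma>0}\frac1\gamma\log\big(1+\rho M(\gamma)\big). \tag{3}
$$

An empirical improvement by the factor $1-1/(2\sqrt N)$ is suggested in [6], but it does not hold in general. Take uniform noise on $[-1,1]$ and the complete graph. Following the best link at each step gives $\lambda\ge1-2/N$, while $U(\rho)\le1$. The corrected bound therefore fails for $N>16$.

### C. Quantiles

Put $Q(x)=F^{-1}(1-1/x)$ and $\Psi(u)=Q(e^u)$. If $E$ is a standard exponential variable, then $\Psi(E)$ has distribution $F$. Define
$$
\mu=\mathbb E[\Psi(E)\mid E\le\log2],\qquad
\Psi_*(u)=\begin{cases}\Psi(u),&u>\log2,\\ \mu,&-\infty\le u\le\log2.\end{cases}
$$
The function $\Psi_*$ is nondecreasing, and $\mu\ge-2\,\mathbb E\max(-v,0)=-\mathbb E|v|$.

## IV. Bounds on Growth Rate for General Noise

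### A. Upper bound

The bound (3) adds the contributions of all walks $i\to j\to i$, although only the best one matters. We measure the resulting excess. Let $F_2$ be the distribution function of $v+v'$, where $v'$ is an independent copy of $v$. For $\gamma>0$ with $M(\gamma)<\infty$ and real $d\ge1$, put
$$
\Delta(d)=\Delta_\gamma(d)=dM^2-\int_0^\infty\big(1-F_2(y)^d\big)\gamma e^{\gamma y}\,dy .
$$

**Lemma 1.** *We have $\Delta(d)>0$ for $d\ge1$. If $\boldsymbol\phi\ge0$ is a unit vector and $a=\boldsymbol\phi^T\mathbf A\boldsymbol\phi$, then*
$$
\sum_{i,j}[\mathbf A]_{i,j}\phi_i\phi_j\Delta(d_i)\ge\rho\Delta(\rho)-2\rho M^2(\rho-a).
$$

**Proof:** The function $\Delta$ is convex, $\Delta(d)\le dM^2$, and $\Delta(1)=\mathbb E\min(1,e^{\gamma(v+v')})>0$. Since $0\le F_2^d\log(1/F_2)\le1-F_2$, differentiation gives $\Delta(1)\le\Delta'(d)\le M^2$. In particular, $\Delta$ is positive.

Write $m_{ij}=[\mathbf A]_{i,j}\phi_i\phi_j$. The AM–GM inequality gives
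$$
\sum_{i,j}\frac{m_{ij}}{\sqrt{d_id_j}}\le\frac12\sum_{i,j}[\mathbf A]_{i,j}\Big(\frac{\phi_i^2}{d_i}+\frac{\phi_j^2}{d_j}\Big)=1 .
$$
By symmetry and Cauchy–Schwarz, $\sum m_{ij}d_i\ge\sum m_{ij}\sqrt{d_id_j}\ge a^2$. Bounding $\Delta$ below by its tangent at $\rho$, we get
$$
\sum m_{ij}\Delta(d_i)\ge a\Delta(\rho)+\Delta'(\rho)(a^2-\rho a)=\rho\Delta(\rho)-(\rho-a)\big(\Delta(\rho)+a\Delta'(\rho)\big).
$$
Since $0\le a\le\rho$, the last factor is at most $2\rho M^2$. ∎

**Theorem 1 (Upper bound).** *Suppose $M(\gamma)<\infty$ for some $\gamma>0$, and let $\kappa=\min(1,3\rho/8)$. Then*
$$
\lambda\le\inf_{\gamma>0:\,M(\gamma)<\infty}\ \frac1{3\gamma}\log\Big[\big(1+\rho M(\gamma)\big)^3-\kappa\rho M(\gamma)\Delta_\gamma(\rho)\Big]. \tag{4}
$$
*If $F$ is continuous, the right side is strictly less than $U(\rho)$.*

**Proof:** We dominate the three-step exponential moments by a symmetric matrix and then bound its largest eigenvalue.

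**Dominate the moments:** Let $[\mathbf T_t]_{i,j}=\mathbb E\exp(\gamma[\mathbf W_t]_{i,j})$. Then $\mathbf T_1=\mathbf K:=\mathbf I+M\mathbf A$. Bounding a maximum by a sum and using independence gives $\mathbf T_{s+t}\le\mathbf T_s\mathbf T_t$.

The entry $[\mathbf W_2]_{i,i}$ is the maximum of $0$ and $d_i$ independent copies of $v+v'$. Hence $[\mathbf T_2]_{i,i}=1+d_iM^2-\Delta(d_i)$. With $\mathbf D=\operatorname{diag}(\Delta(d_i))$, it follows that $\mathbf T_2\le\mathbf K^2-\kappa\mathbf D$, and so
$$
\mathbf T_3\le\tfrac12(\mathbf T_2\mathbf K+\mathbf K\mathbf T_2)\le\mathbf H:=\mathbf K^3-\tfrac\kappa2(\mathbf D\mathbf K+\mathbf K\mathbf D).
$$
The matrix $\mathbf H$ is symmetric and nonnegative. By Jensen's inequality, $\gamma\,\mathbb E[\mathbf W_{3n}]_{i,i}\le\log[\mathbf H^n]_{i,i}\le n\log\|\mathbf H\|$. Thus $3\gamma\lambda\le\log\|\mathbf H\|$.

**Bound the eigenvalue:** Let $\boldsymbol\phi\ge0$ be a unit Perron vector of $\mathbf H$. Put $a=\boldsymbol\phi^T\mathbf A\boldsymbol\phi$ and $k=1+\rho M$. Every eigenvalue $y$ of $\mathbf K$ satisfies
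$$
k^3-\tfrac34k^2(k-y)-y^3=(k-y)(y+k/2)^2\ge0 .
$$
Hence $\boldsymbol\phi^T\mathbf K^3\boldsymbol\phi\le k^3-\frac34k^2M(\rho-a)$. Also $\boldsymbol\phi^T\mathbf D\mathbf K\boldsymbol\phi\ge M\boldsymbol\phi^T\mathbf D\mathbf A\boldsymbol\phi$, so Lemma 1 gives
$$
\|\mathbf H\|\le k^3-\kappa\rho M\Delta(\rho)-M(\rho-a)\big(\tfrac34k^2-2\kappa\rho M^2\big).
$$
The last bracket is nonnegative because $k\ge\rho M$ and $\kappa\le3\rho/8$. This proves (4).

**Strictness:** Since $\Delta>0$, it suffices to show that the infimum in (3) is attained. The function being minimized is lower semicontinuous. It tends to $\infty$ as $\gamma\to0$, and to $b=\operatorname{ess\,sup}v>0$ as $\gamma\to\infty$. This settles the case $b=\infty$. If $b<\infty$, continuity of $F$ gives $e^{-\gamma b}(1+\rho M)\to0$. The function is then below $b$ for large $\gamma$, and the infimum is again attained. ∎

### B. Lower bound

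We attach to each step of a random walk a label that specifies how large the noise there should be. We then show that some labelled walk nearly meets its labels.

The first lemma is a weighted variant of the spread lemma. Its proof adapts [14] and is included because we need the prefactor $N$.

**Lemma 2.** *Let $\Omega$ be finite and $q:\Omega\to(0,\infty)$. Let $S$ be a random subset of $\Omega$ such that*
$$
\mathbb P(T\subseteq S)\le N\prod_{\omega\in T}q(\omega)\quad\text{for all }T\subseteq\Omega. \tag{5}
$$
*Let $R_1,\dots,R_m$ be independent random sets, each containing every $\omega$ independently with probability $\pi(\omega)=\min(1,e^3q(\omega))$. They can be coupled with a set $S^*$ having the law of $S$ so that, for $0\le k\le m$,*
$$
\mathbb E\,|S^*\setminus(R_1\cup\dots\cup R_k)|\le e^{-2k}\,\mathbb E|S|+\log N\sum_{j=0}^{k-1}e^{-2j}.
$$

**Proof:** We analyze one round and then use induction on $m$.

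**One round:** Let $\nu$ be the law of $S$, and write $\pi(T)=\prod_{\omega\in T}\pi(\omega)$. Take $S$ independent of $R_1$ and put $Y=S\cup R_1$. The density of the law of $Y$ with respect to that of $R_1$ is
$$
Z(Y)=\sum_{T\subseteq Y}\nu(T)/\pi(T).
$$
Thus $\mathbb E\log Z(Y)$ is a relative entropy and is nonnegative.

Given $(S,R_1)$, draw $S'$ from the conditional law of $S$ given $Y$. This law gives mass $\nu(T)/(\pi(T)Z(Y))$ to each $T\subseteq Y$. Then $S'$ has law $\nu$, and $S_1:=S'\setminus R_1\subseteq S$. With $\Omega_0=\{\omega:\pi(\omega)<1\}$, we have $|S_1|\le J:=|S\cap S'\cap\Omega_0|$.

Since $\mathbb P(T\subseteq Y\mid S)=\pi(T\setminus S)$, condition (5) gives
$$
\mathbb E[Z(Y)e^J\mid S]=\sum_T\nu(T)\prod_{\omega\in T\cap S\cap\Omega_0}\frac{e^{-2}}{q(\omega)}\le N\sum_{T'\subseteq S}e^{-2|T'|}=N(1+e^{-2})^{|S|}.
$$
Taking logarithms and using Jensen's inequality, we obtain
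$$
\mathbb E|S_1|\le\mathbb E[J+\log Z(Y)]\le e^{-2}\,\mathbb E|S|+\log N. \tag{6}
$$

**Induction:** The case $m=0$ is trivial. Since $S_1\subseteq S$ and $S$ is independent of $R_1$, the conditional law of $S_1$ given $R_1$ satisfies (5). Apply the induction hypothesis to this law and to $R_2,\dots,R_m$. This gives a set $S_1^*$ such that $(R_1,S_1^*)$ has the law of $(R_1,S_1)$.

Draw $S^*$ from the conditional law of $S'$ given $(R_1,S_1)$, evaluated at $(R_1,S_1^*)$. Then $S^*$ has law $\nu$ and $S^*\setminus R_1=S_1^*$. The induction hypothesis and (6) give the claim. ∎

For the next two lemmas, fix an integer $z$ with $0\le z\le\frac12\log(\rho/4)$, and put
$$
w=2z+1,\qquad u_0=\log(\rho\sqrt w/2).
$$
A *label* is a number $u_0+\xi$ with $\xi\in\{-z,\dots,z\}$. We identify a labelled walk with its set of pairs $(\alpha,u)$, where $\alpha$ is a link and $u$ is its label. The freedom to trade label size between consecutive steps raises the mean label by $\frac12\log w$. This gain is what makes Theorem 3 sharp.

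**Lemma 3.** *For every $n$, there is a random labelled walk $S$ of $2n$ steps that satisfies (5) with $q(\alpha,u)=e^{-u}$. The walk never stays in place, each of its labels is uniformly distributed, and each link can be crossed in only one direction.*

**Proof:** Let $\boldsymbol\psi>0$ be the Perron vector of $\mathbf A$, and number the nodes so that $\psi_1\ge\dots\ge\psi_N$. Let $\mathbf B$ be the upper triangular part of $\mathbf A$. Since $\mathbf A=\mathbf B+\mathbf B^T$, we have $r:=\|\mathbf B\|\ge\rho/2$. Moreover,
$$
\psi_j\sum_i[\mathbf B]_{i,j}\le\sum_i[\mathbf A]_{i,j}\psi_i=\rho\psi_j,
$$
so $\|\mathbf B\mathbf e_j\|\le\sqrt\rho$ for every $j$.

Consider walks made of $n$ pairs of steps $i\to j\to i'$ with $[\mathbf B]_{i,j}=[\mathbf B]_{i',j}=1$. There are $\mathbf 1^T(\mathbf B\mathbf B^T)^n\mathbf 1\ge r^{2n}$ of them. Choose one uniformly. Independently for each pair, choose $\xi$ uniformly and label the two steps $u_0+\xi$ and $u_0-\xi$. The parity of the time determines the direction in which a link is crossed.

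Let $T$ satisfy $\mathbb P(T\subseteq S)>0$. Suppose that $T$ prescribes both steps in $n_2$ pairs and exactly one step in $n_1$ pairs. The number of compatible walks is $\mathbf 1^T\mathbf X_1\cdots\mathbf X_n\mathbf 1$, with one factor for each pair:

- A free pair contributes $\mathbf B\mathbf B^T$, of norm $r^2$.
- A fully prescribed pair contributes $\mathbf e_i\mathbf e_{i'}^T$, of norm $1$.
- A pair with one prescribed step contributes $\mathbf e_i(\mathbf B\mathbf e_j)^T$ or its transpose, of norm at most $\sqrt\rho$.

The labels agree with $T$ with probability $w^{-n_1-n_2}$. Therefore
$$
\mathbb P(T\subseteq S)\le N\Big(\frac1{r^2w}\Big)^{n_2}\Big(\frac{\sqrt\rho}{r^2w}\Big)^{n_1}.
$$
Now $1/(r^2w)\le e^{-2u_0}$, and $\sqrt\rho/(r^2w)\le2e^{-u_0}/\sqrt\rho\le e^{-u_0-z}$. The two labels in a pair sum to $2u_0$, and each is at most $u_0+z$. This proves (5). ∎

**Lemma 4.** *Suppose that numbers $c_\xi$ and a nondecreasing sequence $\delta(k)$ satisfy*
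$$
\Psi_*(u_0+\xi-3-k)\ge c_\xi-\delta(k)\quad\text{for all integers }|\xi|\le z,\ k\ge1 .
$$
*Then*
$$
\lambda\ge\frac1w\sum_\xi c_\xi-\delta(1)-\sum_{k\ge1}e^{-2k}\big(\delta(k+1)-\delta(k)\big).
$$

**Proof:** Fix an integer $m\ge u_0+z$, and apply Lemma 2 to the labelled walk of Lemma 3.

**Construct smaller noise:** For each link $\alpha$, put
$$
E'_\alpha=\max\{u-3-k:\ (\alpha,u)\in R_k,\ 1\le k\le m\},
$$
with $\max\emptyset=-\infty$. These variables are independent. The labels are spaced one apart, so
$$
\mathbb P(E'_\alpha>s)\le\sum_{k\ge1}\sum_{u>s+3+k}e^{3-u}\le\frac{e^{-s}}{(e-1)(1-e^{-1})}\le e^{-s}.
$$
Let $E''_\alpha$ be standard exponential variables conditioned to be at most $\log2$, independent of each other and of everything else. Set $\hat E_\alpha=E'_\alpha$ if $E'_\alpha>\log2$, and $\hat E_\alpha=E''_\alpha$ otherwise.

For $s\ge\log2$, we have $\mathbb P(\hat E_\alpha>s)\le e^{-s}$. For $0\le s<\log2$, we have $\mathbb P(\hat E_\alpha\le s)\ge\frac12\cdot2(1-e^{-s})$. Hence the independent variables $\Psi(\hat E_\alpha)$ are stochastically smaller than $v$. Using them as the noise cannot increase the expected maximal weight.

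**Evaluate the walk $S^*$:** After averaging over the $E''_\alpha$, the expected weight of $S^*$ is $\mathbb E\sum_{(\alpha,u)\in S^*}\Psi_*(E'_\alpha)$.

For $(\alpha,u)\in S^*$, let $k_\alpha$ be the first $k$ with $(\alpha,u)\in R_k$, or $m+1$ if there is none. Then $\Psi_*(E'_\alpha)\ge\Psi_*(u-3-k_\alpha)$. When $k_\alpha=m+1$, this holds because the right side is the minimum value $\mu$.

By Lemma 2, the expected number of links of $S^*$ with $k_\alpha>k$ is at most $2ne^{-2k}+2\log N$. The labels of $S^*$ are uniform, so its expected weight is at least
$$
\frac{2n}w\sum_\xi c_\xi-2n\delta(1)-\sum_{k=1}^m\big(\delta(k+1)-\delta(k)\big)\big(2ne^{-2k}+2\log N\big).
$$
Divide by $2n$, let $n\to\infty$, and use (2). ∎

**Theorem 2 (Lower bound).** *For any integrable zero-mean noise and any integer $k\ge1$ with $\rho>4e^{k+3}$,*
$$
\lambda\ge(1-e^{-2k})\,Q\Big(\frac\rho{2e^{k+3}}\Big)-e^{-2k}\,\mathbb E|v| .
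$$

**Proof:** Apply Lemma 4 with $z=0$ and $c_0=Q(\rho/(2e^{k+3}))$. Take $\delta(j)=0$ for $j\le k$ and $\delta(j)=c_0-\mu$ for $j>k$. Then use $\mu\ge-\mathbb E|v|$. ∎

## V. Bounds on Growth Rate for Log-Concave Noise

In this section the noise has a log-concave density $f$, and $\rho\ge8$. Write
$$
\ell=\log\rho,\qquad Q=Q(\rho),\qquad h=\Psi'(\ell)=\frac1{\rho f(Q)} .
$$
Thus $h$ is the reciprocal of the hazard rate at $Q$. For Gaussian, Laplace and uniform noise of unit variance, it has order $\ell^{-1/2}$, $1$ and $1/\rho$, respectively.

### A. Estimates on the quantiles

**Lemma 5.** *The function $\Psi$ is concave, and $Q\ge(\ell-1)h$. For $u>\log2$ and $t\ge0$,*
$$
\Psi_*(u-t)\ge\Psi(u)-4e^t\,\Psi'(u). \tag{7}
$$

**Proof:** Let $\chi(s)=f(F^{-1}(1-s))$ for $0<s<1$. This function is positive. It is also concave, because its derivative is almost everywhere $-(\log f)'$ evaluated at $F^{-1}(1-s)$. Hence $\chi(s)/s$ is nonincreasing and $\chi(s)/(1-s)$ is nondecreasing.

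We have $\Psi'(u)=e^{-u}/\chi(e^{-u})$. The first monotonicity shows that $\Psi$ is concave. Jensen's inequality then gives $\Psi(1)\ge\mathbb Ev=0$, so $Q\ge(\ell-1)h$. The second monotonicity gives
$$
\Psi'(u')\le2e^{u-u'}\Psi'(u)\qquad(\log2\le u'\le u), \tag{8}
$$
and also
$$
\Psi(\log2)-\mu=2\int_{1/2}^1\frac{1-s}{\chi(s)}\,ds\le\frac1{2\chi(1/2)}=\Psi'(\log2).
$$
By (8), $\Psi$ increases by at most $2e^t\Psi'(u)$ between $\max(u-t,\log2)$ and $u$. If $u-t\le\log2$, the further drop to $\mu$ is at most $\Psi'(\log2)\le2e^t\Psi'(u)$. ∎

For $x>-\ell$, define
$$
g(x)=x-\frac{\Psi(\ell+x)-Q}h .
$$
This function is convex and nonnegative, with $g(0)=0$. Let $\tau$ be the largest number in $(0,\ell/2]$ such that $g(\tau)\le1$ and $g(-\tau)\le1$. It measures the range over which the tail of the noise is nearly exponential.

We have $g(1/2)\le1/2$, and (8) gives $g(-1/2)\le2(\sqrt e-1)-1/2<1$. Hence $\tau\ge1/2$. If $\tau<\ell/2$, then at least one of $g(\pm\tau)$ equals $1$. On such a side of the origin, convexity gives $g(x)\ge|x|/\tau$ for $|x|\ge\tau$.

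**Lemma 6.** $|U(\rho)-Q-h\log\tau|\le Ch$.

**Proof:** Write $\gamma=s/h$. Substituting $u=\ell+x$ in $M(\gamma)=\int_0^\infty e^{\gamma\Psi(u)-u}du$ gives
$$
\rho M(\gamma)=e^{\gamma Q}\int_{-\ell}^\infty e^{(s-1)x-sg(x)}\,dx. \tag{9}
$$

For the upper bound, take $s=1+1/(8\tau)$ if $g(\tau)=1$, and $s=1-1/(8\tau)$ otherwise. We claim that the exponent in the integral is at most $1/2-|x|/(8\tau)$. This follows from $g\ge0$ when $(s-1)x\le0$ or $|x|\le2\tau$. At every remaining point of the domain we have $g(x)\ge|x|/\tau$, and the claim follows from $s\ge3/4$.

The integral is therefore at most $27\tau$. Since $\rho M\ge1$,
$$
U(\rho)\le Q+\frac hs\log(54\tau)\le Q+h(\log\tau+C).
$$

For the lower bound, let $s>0$ be arbitrary. The integral in (9) is at least $e^{-s}\int_{-\tau}^\tau e^{(s-1)x}dx$. The latter integral is at least $2\tau$ when $s\le1$, and at least $(\tau/2)e^{(s-1)\tau/2}$ when $s>1$. In both cases it is at least $(\tau/2)^s$. Thus $U(\rho)\ge Q+h(\log(\tau/2)-1)$. ∎

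### B. Lower bound and its tightness

**Theorem 3 (Log-concave noise).** *There is an absolute constant $C$ such that, for every zero-mean log-concave noise density and every connected graph with $\rho\ge8$,*
$$
\lambda\ge\frac{Q(\rho)+U(\rho)}2-Ch \tag{10}
$$
*and*
$$
1-\frac{\frac12\log\log\rho+C}{\log\rho-1}\le\frac\lambda{U(\rho)}<1. \tag{11}
$$
*If the graph is a star, then also $\lambda\le\frac12(Q(\rho)+U(\rho))+Ch$.*

**Proof:** By Lemma 6, the midpoint in (10) is within $Ch$ of $Q+\frac h2\log\tau$. We compare $\lambda$ with the latter quantity.

**Lower bound on every graph:** Take $z=\lfloor\tau/4\rfloor$. Then $z\le\ell/8\le\frac12\log(\rho/4)$ and $w\ge\tau/4$. Put $y_\xi=\frac12\log w+\xi$, so that
$$
u_0+\xi=\ell+y_\xi-\log2,\qquad|y_\xi|\le2z\le\tau/2 .
$$
By convexity, $g(y_\xi)\le1$ and $g'(y_\xi)\ge-2/\tau\ge-4$. Hence $\Psi(\ell+y_\xi)\ge Q+h(y_\xi-1)$ and $\Psi'(\ell+y_\xi)\le5h$.

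By (7), Lemma 4 applies with $c_\xi=Q+h(y_\xi-1)$ and $\delta(k)=40he^{k+3}$. It gives
$$
\lambda\ge Q+\tfrac h2\log\tau-Ch,
$$
which proves (10).

Together with Lemma 6, this also gives $U(\rho)-\lambda\le h(\frac12\log\ell+C)$. Markov's inequality gives $\rho M(\gamma)\ge e^{\gamma Q}$, so $U(\rho)\ge Q\ge(\ell-1)h$. This proves the left side of (11). The right side follows from Theorem 1.

**One excursion in a star:** A star with spectral radius $\rho$ has $\rho^2$ leaves. Fix the times at which a walk leaves the center and next returns. The best weight $Y$ of this excursion is the maximum of $\rho^2$ independent copies of $v+v'$. For $s\ge0$, the union bound gives
$$
\mathbb P(Y>2Q+hs)\le\iint_{x,x'>-\ell}e^{-x-x'}\,\mathbb 1\{x+x'-g(x)-g(x')>s\}\,dx\,dx'.
$$
On the region where the indicator is $1$, put $\sigma=x+x'>s$ and $m=-\min(x,x')$. Then $\max(x,x')\ge m$. If $m>2\tau$, then $\tau<\ell/2$, and so $g(x)+g(x')\ge m/\tau$. In all cases, therefore, $m\le\tau(2+\sigma-s)$. It follows that
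$$
\mathbb P(Y>2Q+hs)\le\int_s^\infty e^{-\sigma}\big(\sigma+2\tau(2+\sigma-s)\big)d\sigma=(s+1+6\tau)e^{-s}.
$$
For $s=\log(2\tau)+y$ with $y\ge0$, this is at most $(y+4)e^{-y}$. With $\gamma=1/(2h)$, we conclude that
$$
\mathbb Ee^{\gamma Y}\le C\exp\big(\gamma(2Q+h\log(2\tau))\big). \tag{12}
$$

**Sum over excursions:** Let $o$ be the center, $a_t=\mathbb E\exp(\gamma[\mathbf W_t]_{o,o})$ and $a_0=1$. A closed walk from $o$ begins either by staying in place or with an excursion of some length $j\ge2$. Hence
$$
a_t\le a_{t-1}+\mathbb Ee^{\gamma Y}\sum_{j=2}^ta_{t-j}.
$$
Let $\bar\lambda=Q+h(\frac12\log(2\tau)+C_1)$. By (12) and $Q\ge0$, a large absolute constant $C_1$ ensures
$$
e^{-\gamma\bar\lambda}+\mathbb Ee^{\gamma Y}\frac{e^{-2\gamma\bar\lambda}}{1-e^{-\gamma\bar\lambda}}\le1 .
$$
Induction gives $a_t\le e^{\gamma\bar\lambda t}$. By Jensen's inequality and (2), $\lambda\le\bar\lambda$. ∎

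## VI. Sharp Bounds for Gaussian Noise

Let $v$ be standard Gaussian. Other variances follow by scaling. Put
$$
\gamma_0=\sqrt{2\log\rho},\qquad\eta(\rho)=\rho^{-(4-2\sqrt2)}(\log\rho)^{-1/\sqrt2}.
$$
Since $4-2\sqrt2\approx1.17$, we have $\rho^{-3/2}=o(\eta(\rho))$.

### A. A family of walks on a tree

To show that Theorem 1 is sharp, we need a large family of walks that can be told apart from the noise along them.

Let $d$ be a large integer, $b=d-1$ and $L=\lceil\sqrt d\rceil$. Let $\mathcal T$ be the rooted tree in which every node has $b$ children. A *block* is an $L$-step walk of one of two kinds:

- It makes $L$ downward steps.
- It makes $L-2$ downward steps and one *detour*. Immediately before one of these downward steps, it visits a different child of the current node and returns.

The number of blocks starting at a given node is $K=b^L+(L-2)(b-1)b^{L-2}$. Since $(b-1)/b^2=1/d+O(d^{-3})$,
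$$
\frac{\log K}L=\log d-\frac1d+\frac{L-2}{Ld}+O\Big(\frac L{d^2}\Big)=\log d+O(d^{-3/2}). \tag{13}
$$

Let $\Gamma$ be a uniformly chosen concatenation of $n$ blocks starting at the root. It has $t=nL$ steps, and we call its endpoint $V$. Under the *planted law* $\mathbb P^*$, the array $\mathbf v$ consists of independent standard Gaussians with $\gamma$ added on the links of $\Gamma$. Only finitely many links are involved. The likelihood ratio of a walk $p$ with $|p|$ steps and weight $\operatorname{wt}(p)$ is
$$
\Lambda_p=\exp\big(\gamma\operatorname{wt}(p)-\gamma^2|p|/2\big).
$$

**Lemma 7.** *There is an absolute constant $C_2$ such that, for all large $d$, all $n$, and all $\gamma>0$ with $|\gamma^2-2\log d|\le1$, the conditional Shannon entropy under $\mathbb P^*$ satisfies*
$$
H(\Gamma\mid\mathbf v,V)\le C_2\,\eta(d)\,t .
$$

**Proof:** We reduce to one block and split the competing blocks into two groups.

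**Reduce to one block:** We can generate $\Gamma$ by first choosing a uniform infinite downward ray $\omega$ and then choosing blocks along it independently. The straight block has some probability $\pi_0\le1$. Each of the $(L-2)(b-1)$ blocks with a detour has probability $\pi_0/b^2$.

Given $(\Gamma,\mathbf v)$, the ray is uniform among the rays through $V$. Hence
$$
H(\Gamma\mid\mathbf v,V)=H(\Gamma\mid\mathbf v,V,\omega)\le H(\Gamma\mid\mathbf v,\omega).
$$
By the chain rule, it suffices to bound by $CL\eta(d)$ the entropy of one block given the ray, the earlier blocks, and the noise during that block. This entropy equals
$$
\sum_p\pi_p\,\mathbb E_p\log\Big(1+\sum_{p'\ne p}\frac{\pi_{p'}\Lambda_{p'}}{\pi_p\Lambda_p}\Big),
$$
where $\pi_p$ is the probability of block $p$ and $\mathbb E_p$ denotes expectation with $p$ planted. Since $\log(1+x+y)\le\log(1+x)+\log(1+y)$ for $x,y\ge0$, we may treat groups of competitors $p'$ separately.

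**Competitors with different timing:** Use $\log(1+x)\le\sqrt x$ on each competitor. If $p$ and $p'$ cross different links at $m$ times, the pair contributes at most
$$
\sqrt{\pi_p\pi_{p'}}\,e^{-\gamma^2m/4}\le\sqrt{\pi_p\pi_{p'}}\,(2/\sqrt d)^m .
$$
Detours whose positions differ by $j\ge1$ give $m=j+2$. For each $j$ there are at most $2Lb^2$ such ordered pairs, and $\sqrt{\pi_p\pi_{p'}}\le b^{-2}$.

The straight block and a block with a detour before its $r$th downward step give $m=L-r+1\ge3$. For each $r$ there are at most $2b$ such ordered pairs, and $\sqrt{\pi_p\pi_{p'}}\le b^{-1}$. The total contribution of this group is $O(Ld^{-3/2})$.

**Competitors with a detour at the same time:** This is the classical problem of decoding orthogonal signals in Gaussian noise [17]. We need the polynomial prefactor as well as the exponent, so we give the calculation.

Let $Y_j$ be $\gamma$ times the weight of detour $j$, with $j=0$ the planted one. There are fewer than $d$ others. They are independent, with the $\mathcal N(0,2\gamma^2)$ density $\varphi$. The variable $Y_0$ is independent of them and has density $e^{y-\gamma^2}\varphi(y)$.

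Define $y_*>0$ by $d\varphi(y_*)=1$, and put $s=y_*/(2\gamma^2)$. For large $d$,
$$
y_*=2\sqrt2\log d-\tfrac1{\sqrt2}\log\log d+O(1),\qquad0.6\le s\le0.8 .
$$
Moreover, $\varphi(y_*+x)\le e^{-sx}/d$ for all $x$. Let $\Sigma=\sum_{j\ne0}e^{Y_j-y_*}$. Use Jensen's inequality on the terms with $Y_j\le y_*$ and subadditivity of $x^{1-s}$ on the others. This gives
$$
\mathbb E\,\Sigma^{1-s}\le\Big(\frac1{1-s}\Big)^{1-s}+\frac1{2s-1}\le C .
$$
Shifting $x$ by $\log\Sigma$ in the following integral, we obtain
$$
\mathbb E\log(1+\Sigma e^{y_*-Y_0})\le\frac{e^{y_*-\gamma^2}}d\,\mathbb E\!\int_{\mathbb R}e^{(1-s)x}\log(1+\Sigma e^{-x})\,dx\le C\,\frac{e^{y_*-\gamma^2}}d\,\mathbb E\,\Sigma^{1-s}\le Cd\,\eta(d).
$$
A block has a detour with probability at most $L/b$. This group therefore contributes at most $CL\eta(d)$. ∎

### B. The range of the growth rate

**Theorem 4 (Gaussian noise).** *There are absolute constants $c,C,\rho_0>0$ such that, for standard Gaussian noise and every connected graph with $\rho\ge\rho_0$,*
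$$
c\,\eta(\rho)\le\gamma_0(\gamma_0-\lambda)\le\tfrac14\log\log\rho+C. \tag{14}
$$
*Both sides are sharp in the following sense.*

1. *Every star with $\rho\ge\rho_0$ satisfies $\gamma_0(\gamma_0-\lambda)\ge\frac14\log\log\rho-C$.*
2. *For each integer $d\ge\rho_0$, every connected $d$-regular graph whose girth is large enough in terms of $d$ has $\rho=d$ and satisfies $\gamma_0(\gamma_0-\lambda)\le C\eta(\rho)$.*

Regular graphs of any degree $d\ge3$ and arbitrarily large girth exist by [18].

**Proof:** We use the standard estimate $Q(\rho)=\gamma_0-(\frac12\log\log\rho+O(1))/\gamma_0$.

**Right side of (14) and stars:** The Mills ratio bound gives $h\le1/Q(\rho)=O(1/\gamma_0)$. Since $M(\gamma)=e^{\gamma^2/2}$, we have $\gamma_0\le U(\rho)\le\gamma_0^{-1}\log(1+\rho^2)$. Both claims now follow from Theorem 3.

**Left side of (14):** Take $\gamma=\gamma_0$ in Theorem 1, so that $M=\rho$ and $\kappa=1$. Since $\Delta(1)>0$,
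$$
\Delta(\rho)\ge\int_0^\infty\big[\rho(1-F_2(y))-(1-F_2(y)^\rho)\big]\gamma_0e^{\gamma_0y}\,dy .
$$
The bracket is nonnegative, and it is at least $1$ for $y\le y_0:=\sqrt2\,Q(\rho/2)$. Hence $\Delta(\rho)\ge e^{\gamma_0y_0}-1\ge c\rho^4\eta(\rho)$. By (4),
$$
\gamma_0\lambda\le\log(1+\rho^2)-\frac{\rho^2\Delta(\rho)}{3(1+\rho^2)^3}\le\gamma_0^2+\rho^{-2}-c\,\eta(\rho).
$$
The term $\rho^{-2}$ is $o(\eta(\rho))$, which proves the claim.

**Count good endpoints in the tree:** It remains to prove statement 2. Put $\varepsilon=C_2\eta(d)$, and choose $\gamma>0$ by $\gamma^2/2=L^{-1}\log K-3\varepsilon$. By (13),
$$
\gamma^2=2\log d-O(\eta(d)), \tag{15}
$$
so Lemma 7 applies.

For a node $y$, let $Z_y$ be the sum of $\Lambda_p$ over the $n$-block walks from the root to $y$. Let $\mathcal A_y$ be the event that one of these walks has weight at least $\gamma t-t^{2/3}$. With $\mathbb P$ denoting the original noise law,
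$$
\mathbb P^*(V=y,\ d\mathbf v)=K^{-n}Z_y\,\mathbb P(d\mathbf v).
$$
The nonnegative variable $\log(Z_V/\Lambda_\Gamma)$ has $\mathbb P^*$-mean $H(\Gamma\mid\mathbf v,V)\le\varepsilon t$. Also, $\operatorname{wt}(\Gamma)$ is $\mathcal N(\gamma t,t)$ under $\mathbb P^*$. By the Markov and Chebyshev inequalities, for large $n$ the conditions
$$
\log(Z_V/\Lambda_\Gamma)\le2\varepsilon t,\qquad|\operatorname{wt}(\Gamma)-\gamma t|\le t^{2/3}
$$
hold together with $\mathbb P^*$-probability at least $1/4$. When they hold, $\mathcal A_V$ occurs and $K^{-n}Z_V\le\exp(-\varepsilon t+\gamma t^{2/3})$. Therefore
$$
\sum_y\mathbb P(\mathcal A_y)\ge\tfrac14\exp(\varepsilon t-\gamma t^{2/3}).
$$
The endpoints lie at no more than $n+1$ depths. So for every large $n$ there is a depth $m$ at which the expected number of nodes $y$ satisfying $\mathcal A_y$ exceeds $1$.

**Iterate in the tree:** We use the usual embedded branching process argument. Declare the nodes $y$ at depth $m$ for which $\mathcal A_y$ occurs to be the offspring of the root. Repeat the construction in their subtrees during the next $t$ steps, and so on. Distinct individuals use disjoint sets of links, so this is a supercritical Galton–Watson process. It survives with some probability $\theta>0$.

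Let $X_s$ be the largest weight of an $s$-step walk from the root of $\mathcal T$. For every $j$,
$$
\mathbb P\big(X_{jt}\ge j(\gamma t-t^{2/3})\big)\ge\theta .
$$
The variable $X_s$ is a $\sqrt s$-Lipschitz function of the noise, so the Gaussian Poincaré inequality gives $\operatorname{Var}X_s\le s$. Hence $\mathbb EX_{jt}\ge j(\gamma t-t^{2/3})-\sqrt{jt/\theta}$. Taking first $t$ and then $j$ large, we find $s=s(d)$ with
$$
\mathbb EX_s/s\ge\gamma-\eta(d)/\gamma_0 .
$$

**Pass to a finite graph:** In a $d$-regular graph of girth greater than $2s$, every node is the root of a copy of $\mathcal T$ truncated at depth $s$. Follow the best $s$-step walk in such a copy, and repeat from its endpoint. Each stage uses fresh noise and has expected weight $\mathbb EX_s$. Thus $\lambda\ge\gamma-\eta(d)/\gamma_0$, and (15) completes the proof. ∎

## VII. Conclusion

On a fixed connected graph with log-concave noise, a large spectral radius determines the drift of max consensus to first order, whatever the size or degree sequence of the network. The upper bound of [6] is therefore asymptotically correct on all such networks, although Theorem 1 improves it strictly on each of them. For Gaussian noise, we found the sharp corrections at both ends of the possible range, attained by stars and by regular graphs of large girth. Random link failures, which are also considered in [6], are not treated here.
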